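# The Cost of Silent Users in Bandit Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Bandit feedback, Lower bounds

## Abstract

This paper studies the bandit multiclass problem of Kakade, Shalev-Shwartz and Tewari when some rounds are *silent*, meaning that the user would click on no label. Silent rounds are never counted as mistakes, and the remaining rounds are linearly separable with complexity $D$. Without silent rounds, the optimal number of mistakes is known to be independent of the horizon $T$. We show that with them it grows like $T^{1/3}$. For $k\ge2$ labels, $D\ge500$ and $T\ge kD$, every learner can be forced to make
$$\Omega\Big(kD+\big(kD^2T\lambda/\ln\lambda\big)^{1/3}\Big),\qquad \lambda=\ln(8T/D),$$
expected mistakes, even on i.i.d. data in dimension $O(D\lambda)$. An inefficient algorithm matches this up to a factor $O((\ln\lambda)^{1/3})$. A simple variant of the Banditron makes $O(\sqrt{kDT})$ mistakes. Even for two labels, no polynomial-time learner with polynomial dependence on $D$ and the dimension improves its exponent $1/2$, unless DNF formulas are efficiently PAC learnable.

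## 1. Introduction

A system that recommends an item and receives no click has two explanations to consider. It may have shown the wrong item, or the user may have wanted nothing. Kakade et al. [2008] mention the second possibility when they motivate bandit multiclass prediction, but their formal model gives every round exactly one correct label.

In that model they prove two kinds of results for separable data with $k$ labels and complexity $D$. Their efficient algorithm, the Banditron, makes $O(\sqrt{kDT})$ expected mistakes in $T$ rounds. Their inefficient halving algorithms make a number of mistakes that is finite in fixed dimension, and polylogarithmic in $T$ in any dimension. They ask for the optimal bound. Daniely and Helbertal [2013] obtained $O(kD\log k)$, along with an $\Omega(kD)$ lower bound, and Filmus et al. [2024] removed the logarithm from the underlying reduction for randomized learners. Beygelzimer et al. [2019] gave efficient algorithms with larger finite bounds. All of these finite bounds treat a missing click as evidence that the prediction was wrong.

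We ask how far the Banditron's bound can be improved when this inference is unavailable. We allow *silent* rounds, which have no correct label and are not marked as such. They cost the learner nothing, and every click is still consistent with a single large-margin classifier. The setting includes i.i.d. users who click on the right label with an unknown probability that depends on the instance. To our knowledge, the best bounds that earlier methods give here are $\Omega(kD)$ and $O(\sqrt{kDT})$. Neither has the right dependence on $T$.

Several earlier models are related. Agarwal and Manwani [2020] study bandit feedback flipped at fixed rates that do not depend on the instance. Agnostic bandit classification has regret of order $\sqrt T$ [Daniely and Helbertal, 2013, Erez et al., 2024], but its lower bounds use data that no hypothesis fits. Closest in technique is apple tasting [Helmbold et al., 2000], in which one of two predictions gives no feedback. Its randomized realizable rates are $1$, $\sqrt T$ and $T$ [Raman et al., 2024]. Chase and Mehalel [2024] gave a deterministic apple tasting algorithm, and used a random class to show that its logarithmic factor is necessary. Our algorithm borrows their weighting idea. Apple tasting lower bounds do not transfer to our setting, because here exploring on a silent round is free.

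Our main result is a lower bound of order $kD+(kD^2T\lambda/\ln\lambda)^{1/3}$, where $\lambda=\ln(8T/D)$, valid for $D\ge500$, $T\ge kD$ and dimension of order $D\lambda$. We also prove an upper bound of order $kD+(kD^2T\lambda)^{1/3}$. This determines the exponents of $k$, $D$, $T$ and $\lambda$, and leaves a gap of $(\ln\lambda)^{1/3}$. When labeled rounds are rare enough, the lower bound shows that a click-only Banditron is optimal up to a constant. We then classify the rates of arbitrary hypothesis classes, and show that the cube-root rate cannot be attained efficiently if learning DNF is hard.

## 2. Problem Setting

Fix $k\ge2$. On round $t=1,\ldots,T$, the environment chooses $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$, and $y_t\in[k]\cup\{\bot\}$. The round is *silent* if $y_t=\bot$ and *labeled* otherwise. The learner sees $\mathbf x_t$, predicts $\hat y_t\in[k]$, and observes only whether $\hat y_t=y_t$. We call this event a *click*. Mistakes are missed clicks:
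$$M=\sum_{t=1}^T\mathbf 1[y_t\ne\bot,\ \hat y_t\ne y_t].$$

For a positive integer $D$, a collection of examples is *$D$-separable* if some $W^\star\in\mathbb R^{k\times d}$ with $2\|W^\star\|_F^2\le D$ satisfies
$$(W^\star\mathbf x)_y\ \ge\ 1+\max_{y'\ne y}(W^\star\mathbf x)_{y'}$$
for each of its labeled examples $(\mathbf x,y)$. Such a matrix collects every available click, so $M$ is also the regret against the best linear classifier. With full information, the multiclass Perceptron makes at most $D$ mistakes on the labeled examples [Kakade et al., 2008, Eq. (7)].

Let $N$ be an upper bound on the expected number of labeled rounds. Taking $N=T$ imposes no restriction. The learner knows $k,D,N,T$. Our upper bounds allow the environment to react to past predictions, while our lower bounds do not need this.

The original Banditron changes its weights after a missing click, so we use the following *click-only* variant. Predict the Perceptron's label with probability $1-\gamma$, and a uniform label otherwise. Update the Perceptron only when a label other than its own is clicked.

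This variant is analyzed as in Helmbold et al. [2000]. A labeled round on which the Perceptron is wrong causes an update with probability $\gamma/k$. There are at most $D$ updates, so the expected number of such rounds is at most $kD/\gamma$. The other labeled rounds cost at most $\gamma N$. For $N\ge kD$, the choice $\gamma=\sqrt{kD/N}$ gives
$$\mathbb E[M]\le2\sqrt{kDN}.\tag{1}$$

To state our bounds, assume $kD\le N\le T$ and define
$$\lambda=\ln\frac{8T}{D},\qquad B(u)=\min\Big\{\sqrt{kDN},\ \ kD+(kD^2Tu)^{1/3}\Big\}.\tag{2}$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

## 3. The Lower Bound

**Theorem 1.** *(Lower Bound). Let $k\ge2$, $D\ge500$ and $kD\le N\le T$. There is $d=O(D\lambda)$ with the following property. For every randomized learner there is a distribution over examples in $\mathbb R^d$, with $D$-separable support and $\Pr[y\ne\bot]\le N/T$, such that on $T$ independent examples*
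$$\mathbb E[M]=\Omega\big(B(\lambda/\ln\lambda)\big).$$

We first record what the theorem says in its two regimes.

**Corollary 2** (Unrestricted clicks)**.** *For $D\ge500$ and $T\ge kD$, every learner makes $\Omega\big(kD+(kD^2T\lambda/\ln\lambda)^{1/3}\big)$ expected mistakes on some $D$-separable distribution in dimension $O(D\lambda)$.*

This is the case $N=T$, where the second entry of the minimum in Eq. (2) is $O(\sqrt{kDT})$. In particular, neither halving bound of Kakade et al. [2008] (their Theorems 7 and 8) extends to silent rounds. For fixed $k$ and $D\ge500$, a bound that is independent of $T$ must be exponential in $d$.

**Corollary 3** (Rare clicks)**.** *Under the conditions of Thm. 1, if $T\ge N^{3/2}\sqrt{k/D}$, then the optimal dimension-free mistake bound is $\Theta(\sqrt{kDN})$. The click-only Banditron attains it.*

**Analysis:** The construction has $m$ points, each shown about $b$ times. A hidden set of $r$ points carries an unknown label. Every other point is either always silent, or has label 1 on a fraction of order $1/b$ of its visits.

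Ignoring the hidden set costs $rb$ mistakes. Finding it takes about $km/r$ guesses, at a cost of about $1/b$ each. When both totals equal $R$, we have $R^3=kr\cdot mb$, and $mb$ is the number of rounds. The choice $r=1$ already gives a cube root. For the logarithmic factor we need a large hidden set that has constant margin and is not exposed by the clicks on other points.

An *$(m,r)$-design* consists of $m$ points and an indexed family of $r$-element subsets, called *targets*, such that:

- every point lies in exactly $q=4^{r+1}$ targets, and
- two targets with different indices share at most one point.

A disjoint union of designs with the same $r$ is again a design.

A design and a positive integer $b$ define a *game* of $mb$ rounds. Choose a uniform target $V$ and, independently, a uniform label $c\in\{2,\ldots,k\}$. Let $\sigma\in\{0,1\}^m$ be zero on $V$, with independent fair bits elsewhere. Put $\rho=1/(4b)$. Each round independently draws a uniform point $p$ and labels it as follows:

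- if $p\in V$, the label is $c$;
- if $\sigma_p=1$, the label is $1$ with probability $\rho$;
- in all remaining cases, the round is silent.

We call any prediction other than $1$ an *exploration*. The first lemma says that explorations succeed little more often than blind guesses.

**Lemma 4.** *For a deterministic learner and a positive integer $K$, the probability that one of the first $K$ explorations is clicked is at most $\frac18+\frac{4rK}{(k-1)m}$.*

*Proof.* Let $Q$ be the uniform distribution on $\{0,1\}^m$. For a point $p$, define
$$Z_p(s)=\frac{2^{r-1}}{q}\sum_{v\ni p}\mathbf 1\big[s\text{ vanishes on }v\setminus\{p\}\big],$$
where the sum is over targets. There are $mq/r$ targets in total. Hence
$$\Pr[p\in V,\ \sigma=s]=\frac rm\cdot2\cdot\mathbf 1[s_p=0]\,Z_p(s)\,Q(s).\tag{3}$$

The sets $v\setminus\{p\}$ in the sum are pairwise disjoint. So under $Q$, the variable $Z_p$ is independent of $s_p$, has mean $1$, and has variance at most $2^{r-1}/q$. Since $z\le2(z-1)^2$ for $z\ge2$, Eq. (3) gives
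$$\Pr[\exists p\in V:Z_p(\sigma)>2]\le\sum_p\frac rm\,\mathbb E_Q\big[Z_p\mathbf 1[Z_p>2]\big]\le\frac{r2^r}{q}\le\frac18.\tag{4}$$

Define the *muted run* by giving the learner the same examples with every label $c$ replaced by $\bot$. The real and muted runs make the same predictions up to and including the first clicked exploration. It therefore suffices to bound the probability that one of the first $K$ explorations of the muted run predicts $c$ at a point of $V$.

Given $(V,c,\sigma)$, the law of the muted run depends only on $\sigma$. Let $f_p(\sigma)$ be the conditional expected number of its first $K$ explorations that occur at $p$. Then $\sum_pf_p\le K$, where we set $f_p(s)=0$ for impossible values $s$. The label $c$ is independent of the triple consisting of $V$, $\sigma$ and the muted run. By Eq. (4) and then Eq. (3), the probability in question is at most
$$\frac18+\frac1{k-1}\sum_p\mathbb E\big[\mathbf 1[p\in V,\ Z_p(\sigma)\le2]\,f_p(\sigma)\big]\ \le\ \frac18+\frac{4r}{(k-1)m}\,\mathbb E_Q\Big[\sum_pf_p\Big].$$
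The last expectation is at most $K$. □

Next we show that the learner pays whether or not it explores.

**Lemma 5.** *If $m\ge16r$ and $b\ge3\ln(8m)$, then every learner in the game satisfies*
$$\mathbb E[M]\ge\frac14\min\Big\{rb,\ \frac{km}{768\,rb}\Big\}-1.$$

*Proof.* By fixing its random bits, we may assume that the learner is deterministic. Let $K=\lfloor(k-1)m/(16r)\rfloor$, so that $K\ge km/(64r)$. Let $\tau$ be the first round on which one of the following happens:

1. an exploration is clicked;
2. some point appears for the $2b$-th time;
3. the $K$-th exploration is made;
4. the round number is $mb$.

By Lemma 4, the first condition holds at $\tau$ with probability at most $3/8$. Each point appears $b$ times in expectation, so by the Chernoff bound the second holds with probability at most $me^{-b/3}\le1/8$. Therefore one of the last two conditions holds at $\tau$ with probability at least $1/4$.

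Before round $\tau$, every round with label $c$ is a mistake. So is every exploration made on a labeled round.

Suppose that $\Pr[\tau=mb]\ge1/4$. By Wald's identity, the expected number of rounds $t\le\tau$ with label $c$ is $(r/m)\mathbb E[\tau]\ge rb/4$. Hence $\mathbb E[M]\ge rb/4-1$.

Suppose instead that the third condition has probability at least $1/4$. Condition on $V$, $c$, the examples before round $t$, and the point $p$ of round $t$. These determine the prediction, and whether $t\le\tau$. We claim that if $t\le\tau$, then round $t$ is labeled with conditional probability at least $\rho/3$.

This is clear if $p\in V$, or if $p$ has had label 1 before. Otherwise $p\notin V$ has appeared $j<2b$ times, always silently. Since $(1-\rho)^j\ge1/2$, the conditional probability that $\sigma_p=1$ is
$$\frac{(1-\rho)^j}{1+(1-\rho)^j}\ge\frac13,$$
which proves the claim.

The expected number of explorations up to $\tau$ is at least $K/4$. Hence $\mathbb E[M]\ge\rho K/12-1\ge\frac14\cdot\frac{km}{768rb}-1$. □

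The last lemma realizes designs with arbitrarily large $r$ at constant margin. It uses linear maps and their restrictions to hyperplanes, an incidence structure familiar from the Grassmann tests of Khot et al. [2017].

**Lemma 6.** *Let $\ell\ge1$, $r=2^\ell-1$, $q=4^{r+1}$ and $m_\ell=rq^{\ell-1}$. For every positive multiple $m$ of $m_\ell$, there are an $(m,r)$-design and unit vectors $\phi_p,\psi_v$ in dimension $O(\ln(mq))$, indexed by its points and targets, such that*
$$\langle\phi_p,\psi_v\rangle\ge0.6\ \text{ if }p\in v,\qquad\langle\phi_p,\psi_v\rangle\le0.4\ \text{ if }p\notin v.$$

*Proof.* Let $U=\mathbb F_2^\ell$ and $E=\mathbb F_2^{2r+2}$, so that $|E|=q$. A point is a pair $(H,f)$, where $H$ is one of the $r$ linear hyperplanes of $U$ and $f:H\to E$ is linear. There are $m_\ell$ points. Each linear map $F:U\to E$ indexes the target formed by its $r$ restrictions to hyperplanes.

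Every $f$ has exactly $q$ linear extensions to $U$. Two distinct hyperplanes span $U$, so two distinct maps have at most one restriction in common. We have therefore defined a design.

To each $f$ and each $F$, assign the normalized indicator vector of its graph in $U\times E$. The inner product of these two vectors is
$$\frac1{\sqrt2}\cdot\frac{|\{u\in H:f(u)=F(u)\}|}{|H|}.$$
It equals $1/\sqrt2$ if $F$ extends $f$. Otherwise the agreement set is a proper subspace of $H$, and the inner product is at most $1/(2\sqrt2)<0.36$.

Take $m/m_\ell$ disjoint copies of this design in orthogonal spaces. By the lemma of Johnson and Lindenstrauss [1984], any $n$ unit vectors can be replaced by unit vectors in dimension $O(\ln n)$ while changing each inner product by at most $0.04$. We have at most $2mq$ vectors, so the claim follows. □

We now combine independent games to obtain the dependence on $D$.

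*Proof of Thm. 1.* Put $g=\lfloor D/500\rfloor$ and $n=T/g$. Let $\ell^\star$ be the largest $\ell$ with $m_\ell\le n^{1/3}$, which exists since $m_1=1$. Let $r^\star=2^{\ell^\star}-1$. Because $\ln m_\ell=O(\ell2^\ell)$ and $\ln n=\Theta(\lambda)$, maximality gives $r^\star=\Omega(\lambda/\ln\lambda)$. Define
$$R=\min\big\{\sqrt{kN/g},\ (kr^\star n)^{1/3}\big\}.$$
Then $B(\lambda/\ln\lambda)=O(kD+gR)$. Let $C_0$ be a sufficiently large absolute constant.

In each of the two cases below we draw the distribution at random. Averaging then yields a fixed distribution that is hard for the given learner. We also use the fact that a binomial variable with integer mean is at least its mean with probability at least $1/2$.

*Case $R<C_0k$.* It suffices to force $\Omega(kD)$ mistakes, for which we adapt the guessing argument of Daniely and Helbertal [2013]. Draw independent uniform labels $c_1,\ldots,c_g\in[k]$. Give each example $(\mathbf e_j,c_j)$ probability $k/T$, and put the remaining mass on $(\mathbf 0,\bot)$. The support is $2g$-separable, and the labeled mass is $gk/T\le N/T$.

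Each $\mathbf e_j$ appears at least $k$ times with probability at least $1/2$. Given this, the learner is right on its $i$-th appearance with probability at most $i/k$. Summing over $i\le k$ and over $j$ gives $\mathbb E[M]\ge g(k-1)/4$.

*Case $R\ge C_0k$.* It suffices to force $\Omega(gR)$ mistakes. Take $\ell=\ell^\star$ if $R\ge n^{1/3}$, and $\ell=1$ otherwise. With $r=2^\ell-1$, both choices satisfy
$$m_\ell\le R,\qquad r\le\log_2R,\qquad R^3\le krn.\tag{5}$$
Let $b=\lfloor R/(2r)\rfloor$, and let $m$ be the largest multiple of $m_\ell$ not exceeding $R^2/k$. Since $m_\ell\le R\le R^2/k$, we have
$$\frac R4\le rb\le\frac R2,\qquad\frac{R^2}{2k}\le m\le\frac{R^2}k,\qquad mb\le n.\tag{6}$$
In particular $R/2\le m\le R^2$ and $b\ge R/(4\log_2R)$. So the hypotheses of Lemma 5 hold for large $C_0$, and its bound is at least $R/3072-1$.

Take $g$ independent games on the design of Lemma 6, with hidden variables $(V_j,c_j,\sigma_j)$. Place their vectors in mutually orthogonal spaces, all orthogonal to a further unit vector $\mathbf e_0$. Represent point $p$ of game $j$ by
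$$\mathbf x=(\mathbf e_0+\phi^j_p)/\sqrt2.$$
Each round draws its example from game $j$ with probability $mb/T$, and is $(\mathbf 0,\bot)$ with the remaining probability. This is possible because $gmb\le T$. Given the hidden variables, the examples are i.i.d. Since $m\le n$ and $q\le\max\{16,n\}$, the dimension is $O(g\ln n)=O(D\lambda)$.

To check separability, let row 1 of $W^\star$ be $5\sqrt2\,\mathbf e_0$, and let row $y\ge2$ be $10\sqrt2\sum_{j:c_j=y}\psi^j_{V_j}$. On a point of game $j$, label 1 has score $5$. Label $c_j$ has score at least $6$ if the point is in $V_j$, and at most $4$ otherwise. All other scores are zero. Thus every labeled example has margin at least 1, and $2\|W^\star\|_F^2=100+400g\le D$.

The probability of a labeled round is at most
$$\frac{gmb}T\Big(\frac rm+\rho\Big)=\frac gT\Big(rb+\frac m4\Big)\le\frac NT,$$
by Eq. (6) and $R\le R^2/k\le N/g$.

Finally, fix $j$. Condition on the learner's random bits, on which game each round belongs to, and on all the data of the other games. What remains is a deterministic learner for game $j$. With probability at least $1/2$ this game receives at least $mb$ rounds, and then Lemma 5 applies to the first $mb$ of them. Summing over $j$ gives
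$$\mathbb E[M]\ge\frac g2\Big(\frac R{3072}-1\Big)=\Omega(gR).\qquad\square$$

## 4. Mistake Bounds With Silent Rounds

We now show that Thm. 1 is nearly tight. Let $A$ be a deterministic full-information learner that makes at most $D$ mistakes on every subsequence of the labeled examples. For $D$-separable data, $A$ is the Perceptron.

We use the experts of Ben-David et al. [2009] in their multiclass form [Daniely et al., 2011]. An expert is specified by at most $D$ pairs $(t,y)\in[T]\times[k]$ with distinct values of $t$, and it keeps its own copy of $A$. On a listed round it predicts the listed label and feeds that example to its copy. On other rounds it predicts as its copy does.

There are at most $(ekT/D)^D$ experts. For $T\ge kD$ this is at most $e^\Lambda$, where $\Lambda=2D\lambda$. One expert is correct on every labeled round: it lists the true label on exactly those labeled rounds where its copy would err.

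Algorithm 1 runs the click-only Banditron only when enough experts dispute its prediction. On the other rounds, dissenting experts gain weight whenever there is no click, as in Chase and Mehalel [2024].

> **Algorithm 1** The Gated Banditron
>
> Parameters: $\beta>0$, $\eta\in(0,1]$, $\gamma\in(0,1/2]$.
> Give every expert weight 1, and start a master copy of $A$.
> For $t=1,\ldots,T$:
>
> 1. Let $a_t$ be the master's prediction on $\mathbf x_t$. Call an expert a *dissenter* if it predicts another label.
> 2. If the dissenters hold at most a $\beta$ fraction of the weight, the round is *uncontested*. Predict $a_t$. If there is no click, multiply each dissenter's weight by $1+\eta$.
> 3. Otherwise the round is *contested*. Predict $a_t$ with probability $1-\gamma$, and a uniform label with probability $\gamma$. If $a_t$ is clicked, set the dissenters' weights to zero. If another label is clicked, feed the example to the master.

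**Theorem 7.** *(Mistake Bound). Let $A$ be as above and let $kD\le N\le T$. With suitable parameters, Algorithm 1 satisfies*
$$\mathbb E[M]\le2kD+13\,(kD^2T\lambda)^{1/3}.$$
*Together with Eq. (1), this gives a learner with $\mathbb E[M]=O(B(\lambda))$.*

*Proof.* Put $R=(kD\Lambda T)^{1/3}$, and choose
$$\beta=\frac RT,\qquad\eta=\frac\Lambda{2R},\qquad\gamma=\min\Big\{\frac12,\frac{kD}R\Big\}.$$
With $u=T/D\ge2$, we have $(\Lambda/R)^3=4\ln^2(8u)/(ku)<8$. So $\eta\le1$.

Let $M_1$ count the mistakes on uncontested rounds. Let $C$ count the contested rounds on which $a_t$ is clicked. The correct expert never loses weight, and it dissents on every round counted by $M_1$. The total weight grows by a factor of at most $e^{\eta\beta}$ per round, and is multiplied by at most $e^{-\beta}$ on each round counted by $C$. On every run, therefore,
$$(1+\eta)^{M_1}\le\exp(\Lambda+\eta\beta T-\beta C).$$
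Since $\ln(1+\eta)\ge\eta/2$ and $\eta\beta T=\Lambda/2$, we obtain
$$M_1\le6R,\qquad C\le\frac{3\Lambda T}{2R}.$$

A contested round with $y_t=a_t$ is a mistake with probability at most $\gamma$, and is counted by $C$ with probability at least $1/2$. These rounds contribute at most $2\gamma\,\mathbb E[C]\le3kD\Lambda T/R^2=3R$ expected mistakes.

A contested round with $y_t\notin\{a_t,\bot\}$ feeds the master with probability $\gamma/k$. The master receives only correctly labeled examples on which it errs, so it receives at most $D$ of them. The expected number of such rounds is thus at most $kD/\gamma\le2kD+R$.

Adding up gives $\mathbb E[M]\le2kD+10R$, which implies the stated bound. The proof of Eq. (1) applies unchanged to $A$. □

These results extend beyond linear classifiers. For a class $\mathcal H\subseteq[k]^{\mathcal X}$, we require that some $h\in\mathcal H$ be correct on all labeled rounds. The Littlestone dimension of $\mathcal H$ equals its optimal deterministic mistake bound with full information [Daniely et al., 2011], so Thm. 7 applies with $D$ equal to this dimension. At this level of generality it is tight up to a constant.

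**Theorem 8.** *Let $k\ge2$, $D\ge500$ and $kD\le N\le T$. There is a class of Littlestone dimension at most $D$ on which every learner makes $\Omega(B(\lambda))$ expected mistakes, for some i.i.d. source with $\Pr[y\ne\bot]\le N/T$.*

*Proof.* We repeat the proof of Thm. 1 with a smaller design. For $r\ge2$ and $q=4^{r+1}$, fix $S\subset\mathbb F_q$ of size $r$. The points are $S\times\mathbb F_q$, and the targets are the graphs over $S$ of the $q^2$ affine functions. This is an $(rq,r)$-design. For $r=1$, keep the one-point design.

The largest $r$ whose design has at most $n^{1/3}$ points is now $r^\star=\Omega(\lambda)$. Eqs. (5) and (6) hold as before, with the size of this design in place of $m_\ell$.

In the case $R\ge C_0k$, take the class of functions that equal $c_j$ on $V_j$ for each game $j$, and equal 1 elsewhere. Two points of a target determine it, so a full-information learner needs at most two mistakes per game. The Littlestone dimension is thus at most $2g$. In the case $R<C_0k$, take all labelings of $g$ points, a class of dimension $g$. □

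For a fixed class, only three exponents are possible.

**Theorem 9.** *Fix a finite $k\ge2$ and a nonempty class $\mathcal H$, and let $N=T\to\infty$. With constants that may depend on $k$ and $\mathcal H$, the optimal expected number of mistakes is:*

1. *$O(1)$, if $\mathcal H$ is finite;*
2. *$\Omega(T^{1/3})$ and $O((T\ln T)^{1/3})$, if $\mathcal H$ is infinite and has finite Littlestone dimension;*
3. *$\Theta(T)$, otherwise.*

*Proof.* For finite $\mathcal H$, keep the hypotheses consistent with all clicks. Predict their common label if they agree, and a uniform label otherwise. A labeled round on which they disagree removes a hypothesis with probability $1/k$. Hence $\mathbb E[M]\le k|\mathcal H|$.

The third case holds already with full information [Daniely et al., 2011]. The upper bound in the second case is Thm. 7.

For the remaining lower bound, start with $\mathcal H_0=\mathcal H$. Given an infinite $\mathcal H_{i-1}$, choose a point $x_i$ on which its members disagree, and a label $u_i$ that infinitely many of them assign to $x_i$. Let $\mathcal H_i$ consist of those members, and choose $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$.

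Let $b=\lfloor T^{1/3}\rfloor\ge2$. We use $b^2$ blocks of $b$ rounds, where block $i$ shows $x_i$. With probability $b^{-2}$ the block is *special*: all its rounds have label $h_i(x_i)$, and all later rounds are silent. Otherwise one uniformly chosen round of the block has label $u_i$, and the rest are silent. Every resulting sequence is consistent with some $h_i$ or with $\mathcal H_{b^2}$.

Consider a deterministic learner that reaches block $i$ with no special block so far. Look at the $b$ predictions it would make if this block gave no click. If one of them differs from $u_i$, the learner errs with probability at least $(1-b^{-2})/b$. If none does, it makes $b$ mistakes with probability $b^{-2}$. Summing over blocks gives
$$\mathbb E[M]\ge b\,(1-b^{-2})^{b^2}\ge b/4.\qquad\square$$

## 5. Efficient Algorithms

Algorithm 1 keeps exponentially many experts in $D$, whereas the click-only Banditron is efficient. The next result indicates that the gap between their rates is inherent. It needs only two labels, for which the Perceptron makes at most $D$ mistakes if no round is silent. The reduction adapts the connection between one-sided learning of conjunctions and DNF learning due to Kalai et al. [2012].

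**Theorem 10.** *Let $a,\epsilon>0$ be constants. Suppose that a learner for $k=2$ runs in time polynomial in $d,D,T$ and satisfies $\mathbb E[M]\le(dD)^aT^{1/2-\epsilon}$ on every $D$-separable sequence. Then DNF formulas are PAC learnable in polynomial time.*

The conclusion is false if local pseudorandom generators with polynomial stretch exist [Daniely and Vardi, 2021].

*Proof.* By boosting [Schapire, 1990], it suffices to find, for every distribution, a hypothesis with inverse-polynomial advantage over random guessing. Let $f$ be an $s$-term DNF on $\{\pm1\}^n$. Let $P_0$ and $P_1$ be the input distribution conditioned on $f=0$ and on $f=1$. We may assume that both events have probability at least $1/4$, since otherwise a constant hypothesis suffices. So we can sample from $P_0$ and $P_1$.

Some term $\chi$ of $f$ has $P_1(\chi=1)\ge1/s$. If $\chi$ has $w$ literals, then the sum of their $\pm1$ values minus $w-1$ equals $1$ when $\chi$ holds, and is at most $-1$ otherwise. Under the embedding $z\mapsto(1,z)/(n+1)$, the term is therefore separable from its complement with $d=n+1$ and $D=2(n+1)^4$.

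Choose $T$ polynomial in $n$ and $s$ so that $R=\lceil(dD)^aT^{1/2-\epsilon}\rceil$ satisfies $T\ge192sR^2$. Put $\alpha=8sR/T$. On each round, draw $z$ from $P_1$ with probability $\alpha$, and from $P_0$ otherwise. Label it $1$ if $f(z)=0$, label it $2$ if $\chi(z)=1$, and leave it silent otherwise. The sequence is $D$-separable, so $\mathbb E[M]\le R$.

Without knowing $\chi$, we can simulate the muted run, in which all rounds from $P_1$ are silent. Draw the learner's random bits in advance, and let $h_t$ be its prediction rule on round $t$ of that run. Call $t$ *good* if
$$P_1(h_t=2)-P_0(h_t=2)\ge1/T.$$
Call $t$ a *hit* if its point comes from $P_1$ and the muted run predicts 2.

Let $I_t$ indicate that no round up to $t$ is good and no round before $t$ is a hit. It is determined before the point of round $t$ is drawn. When $I_t=1$, the real run also uses $h_t$, so
$$(1-\alpha)\,\mathbb E\sum_tI_tP_0(h_t=2)\le R.$$
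Consequently, the probability of a hit on a round with $I_t=1$ is at most $\alpha(2R+1)\le1/8$.

If there is no such hit and no good round, then the real run errs on every round with label 2. There are at least $8R$ such rounds with probability at least $1/2$, whereas $\Pr[M\ge8R]\le1/8$. Hence a good round exists with probability at least $1/4$.

A good $h_t$ predicts $f$ with advantage at least $1/(2T)$ under $(P_0+P_1)/2$. So either $h_t$ or a constant has advantage at least $1/(4T)$ under the input distribution. Repeating the simulation and testing the candidates on fresh examples gives the required weak learner. □

## 6. Extensions and Open Problems

**Several Correct Labels:** The bound of Daniely and Helbertal [2013] remains finite when a round may have several correct labels, provided it has at least one. If both several labels and no label are allowed, the square root returns. Fix a hidden label $c$. Let all labels be correct with probability $1/2$, only $c$ with probability $\epsilon$, and none otherwise. The constant prediction $c$ collects every available click. The feedback, however, has the same law as in the bandit lower bound of Auer et al. [2002], so a suitable $\epsilon$ forces $\Omega(\sqrt{kT})$ missed clicks for $T\ge k$. The cube-root rate thus relies on a click ruling out the other labels.

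**The Remaining Gap:** For linear classifiers, Thms. 1 and 7 differ by a factor of at most $O((\ln\lambda)^{1/3})$, and we have not closed this gap. By Thm. 8, a better upper bound would have to use more about margins than the Perceptron's mistake bound. A matching lower bound would follow from constant-margin designs with $2^{O(r)}$ points. Those of Lemma 6 have $2^{\Theta(r\log r)}$.

**Fixed Dimension:** Our construction uses dimension of order $D\ln(T/D)$. The optimal rate in smaller dimension remains open.
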